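\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{An Elementary Analysis of the Optimistic Exponentiated Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the regret bound of Shao, Sivrikaya and Albayrak for the optimistic exponentiated update with composite objectives. It covers mirror descent and follow-the-regularised-leader, for both vectors and rectangular matrices. The difficult step, strong convexity of the regulariser in the nuclear norm, is reduced to a scalar estimate and one application of the Cauchy--Schwarz inequality. No convex conjugates, matrix Hessians or trace inequalities are needed. The resulting modulus of strong convexity is twice the original one and is optimal.
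\end{abstract}

\section{Introduction}
Sparse and low-rank models are commonly learned by minimising a loss together with a non-smooth penalty, such as the $\ell_1$ or nuclear norm. Online convex optimisation (\textbf{OCO}) treats the sequential form of this task. At iteration $t$, a learner who knows a penalty $r_t$ picks $x_t$ from a convex set $\cK$, observes a convex loss $l_t$, and pays $f_t(x_t)=l_t(x_t)+r_t(x_t)$. Its performance is measured by the regret
\[
\mathcal{R}_{1:T}=\sum_{t=1}^Tf_t(x_t)-\inf_{x\in\cK}\sum_{t=1}^Tf_t(x).
\]
An optimistic learner also holds a hint $h_t$ for the coming subgradient $g_t\in\partial l_t(x_t)$.

\citet{shao} equipped adaptive optimistic mirror descent (\textbf{AO-OMD}) and follow-the-regularised-leader (\textbf{AO-FTRL}) with an entropy-like regulariser. Their main result bounds the regret, up to an initialisation term, by
\[
\mathcal{O}\Bigg(D\sqrt{\ln(D+1)+\ln k}\,\sqrt{\sum_{t=1}^T\norm{g_t-h_t}_\infty^2}\Bigg).
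\]
Here $\cK$ lies either in the $\ell_1$ ball of radius $D$ in $\R^k$, or in the nuclear ball of radius $D$ in $\R^{m,n}$ with $k=\min\{m,n\}$. The four combinations of algorithm and space are their Theorems 1, 2, 4 and 5. The hard ingredient is their Theorem 3, on strong convexity in the nuclear norm. Its proof uses the conjugacy formula for spectral functions, the divided-difference formula for their Hessians, von Neumann's trace inequality, and a local duality between smoothness and strong convexity.

This paper proves all five theorems without these tools. We write the Bregman divergence of two matrices as a weighted sum of scalar divergences between their eigenvalues. Three scalar estimates then give the three properties that the algorithms need: differentiability, bounded divergence and strong convexity. The regret bounds follow from the optimality condition of the update by telescoping.

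Section~\ref{sec:related} discusses earlier proofs and the ideas we borrow, and Section~\ref{sec:prelim} fixes notation. The results are stated in Section~\ref{sec:main}, followed by a brief conclusion. The appendix contains complete proofs, none of which relies on a cited result.

\section{Related Work}\label{sec:related}
The closest analysis to that of \citet{shao} is the one they build on, namely the treatment of the spectral hypentropy by \citet{ghai}. It embeds rectangular matrices in symmetric ones and bounds the Hessian of the conjugate with a lemma of \citet{juditsky}. \citet{wu} take the same route for the spectral entropy. We keep the symmetric embedding and replace the other steps.

For the von Neumann entropy of density matrices, strong convexity is the quantum Pinsker inequality, usually deduced from data processing \citep{hiai}. Recently, \citet[Lemma 5.1 and Corollary 5.2]{schmitt} derived it from the scalar inequality behind the classical Pinsker bound \citep{kemperman}, by applying Cauchy--Schwarz under Hein\"avaara's tracial joint spectral measure. Our scalar lower bound is a signed version of that inequality, with the same proof by Taylor's formula and Jensen's inequality. In place of the measure, whose existence is a substantial theorem, we use the inner products between two eigenbases. The corresponding expansion of a Bregman divergence is familiar from Klein's inequality and from matrix nearness problems \citep{dhillon,kulis}. A weighted Cauchy--Schwarz inequality was used by \citet{temme} to compare the trace distance with quantum $\chi^2$-divergences. Our contribution is to combine these devices for indefinite and rectangular matrices, with the correct dependence on $\min\{m,n\}$.

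The online part of our argument is a condensed form of standard reasoning. Proposition~\ref{prop:regret} is a variant of the bounds of \citet{joulani}, obtained from the three-point inequality of \citet{chen}. Bounding each stability term in two ways, to compensate for a stepsize that lags by one round, is an idea used by \citet{orabona} and \citet{shao}.

\section{Preliminary}\label{sec:prelim}
For vectors, $\norm{\cdot}_p$ is the $\ell_p$ norm. A matrix $x\in\R^{m,n}$ has $k=\min\{m,n\}$ singular values $\sigma_i(x)$, and $\norm{x}_p$ is their $\ell_p$ norm. Matrices carry the Frobenius inner product. In both settings, $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ are dual norms. We abbreviate $g_1+\dots+g_t$ to $g_{1:t}$, and likewise for other sequences. The Bregman divergence of a differentiable function $\psi$ is
\[
\cB_\psi(x,y)=\psi(x)-\psi(y)-\inner{\nabla\psi(y)}{x-y}.
\]
We call $\psi$ strongly convex with modulus $\mu$ on a set if $\cB_\psi(x,y)\ge\frac\mu2\norm{x-y}_1^2$ there.

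Throughout, $\cK$ is non-empty, compact and convex, and $D>0$ satisfies $\norm{x}_1\le D$ for all $x\in\cK$. The penalties $r_t:\cK\to\R_{\ge0}$ are closed and convex, and the hints are arbitrary. The prediction errors are recorded by
\[
e_t=g_t-h_t,\qquad E_t=\sqrt{\sum_{s=1}^t\norm{e_s}_\infty^2},\qquad E_0=0.
\]

\section{Algorithms and Analysis}\label{sec:main}
For $\beta>0$, the generalised entropy of \citet{shao} is
\[
\phi(a)=(|a|+\beta)\ln(1+|a|/\beta)-|a|,\qquad a\in\R.
\]
It arises by integrating the continuous function $1/(|a|+\beta)$ twice from $0$. Hence $\phi''(a)=1/(|a|+\beta)$ and $|\phi'(a)|=\ln(1+|a|/\beta)$. We need the following scalar estimates.

\begin{lemma}\label{lem:scalar}
Let $w(a,b)=\beta+\frac13|a|+\frac23|b|$. For all $a,b\in\R$,
\begin{equation}\label{eq:scalar}
\frac{(a-b)^2}{2w(a,b)}\le\cB_\phi(a,b)\le\frac{(a-b)^2}{2\beta}.
\end{equation}
If $|a|,|b|\le D$, then also
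\begin{equation}\label{eq:scalar2}
\cB_\phi(a,b)\le2(|a|+|b|)\ln(1+D/\beta).
\end{equation}
\end{lemma}

\subsection{Algorithms in the Euclidean Space}
On $\R^d$, let $\Phi(x)$ be the sum of $\phi$ over the coordinates of $x$, and write $\cB=\cB_\Phi$. Given $\eta>0$, put $\alpha_t=\eta E_{t-1}$. Starting from $x_1\in\cK$, \textbf{AO-OMD} and \textbf{AO-FTRL} respectively choose
\begin{align}
x_{t+1}&\in\argmin_{x\in\cK}\ \inner{e_t+h_{t+1}}{x}+r_{t+1}(x)+\alpha_{t+1}\cB(x,x_t),\label{eq:omd}\\
x_{t+1}&\in\argmin_{x\in\cK}\ \inner{g_{1:t}+h_{t+1}}{x}+r_{1:t+1}(x)+\alpha_{t+1}\cB(x,x_1),\label{eq:ftrl}
\end{align}
with ties broken arbitrarily. The cost of the initial point is
\[
\rho=\inner{h_1}{x_1}+r_1(x_1)-\min_{x\in\cK}\big(\inner{h_1}{x}+r_1(x)\big).
\]

\begin{theorem}\label{thm:vector}
Let $\cK\subseteq\R^d$ and $L=\ln(D+1)+\ln d$. With $\beta=1/d$ and $\eta=1/\sqrt L$, both \eqref{eq:omd} and \eqref{eq:ftrl} satisfy
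\begin{equation}\label{eq:main}
\mathcal{R}_{1:T}\le\rho+c\sqrt{\sum_{t=1}^T\norm{g_t-h_t}_\infty^2},\qquad c=(5D+1)\sqrt L+2D.
\end{equation}
In particular, $c\le9D\sqrt L$ when $D\ge1$.
\end{theorem}

For \textbf{AO-OMD}, the analysis of \citet{shao} sets $h_1=0$, so that $\rho\le r_1(x_1)$. For \textbf{AO-FTRL}, it takes $x_1$ to minimise $\inner{h_1}{\cdot}+r_1$, which is \eqref{eq:ftrl} at $t=0$, so that $\rho=0$. These are exactly the additive terms in their theorems.

The bound \eqref{eq:main} holds for every $D>0$. Since $\sqrt L\ge D/(D+1)$, its constant is always $\mathcal{O}((D+1)\sqrt L)$, as is the constant in the original proof for \textbf{AO-OMD}. The shorthand $\mathcal{O}(D\sqrt L)$ must be read with $D$ bounded away from zero, as Appendix~\ref{app:examples} shows.

\subsection{Spectral Algorithms}
On $\R^{m,n}$, the same updates are run with $\Phi(x)=\sum_{i=1}^k\phi(\sigma_i(x))$ and $\cB=\cB_\Phi$. The next theorem collects all that we need about this regulariser.

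\begin{theorem}\label{thm:geometry}
The function $\Phi$ is convex and differentiable on $\R^{m,n}$. Whenever $\norm{x}_1,\norm{y}_1\le D$,
\[
\frac{\norm{x-y}_1^2}{2(D+k\beta)}\le\cB(x,y)\le4D\ln(1+D/\beta).
\]
\end{theorem}

Thus $\alpha_t\Phi$ has modulus $\alpha_t/(D+k\beta)$ on the nuclear ball. This is twice the modulus in Theorem 3 of \citet{shao}, and it cannot be increased (Appendix~\ref{app:examples}). It yields the following regret bound.

\begin{theorem}\label{thm:matrix}
Let $\cK\subseteq\R^{m,n}$. For all $\beta,\eta>0$, both \eqref{eq:omd} and \eqref{eq:ftrl} satisfy
\begin{equation}\label{eq:general}
\mathcal{R}_{1:T}\le\rho+\Big(4D\eta\ln(1+D/\beta)+\frac{D+k\beta}{\eta}+2D\Big)E_T.
\end{equation}
In particular, \eqref{eq:main} holds with $L=\ln(D+1)+\ln k$ when $\beta=1/k$ and $\eta=1/\sqrt L$.
\end{theorem}

A bound proportional to $D$ at every scale is available after retuning. With $\beta=D/k$ and $\eta=1/\sqrt{\ln(1+k)}$, the factor multiplying $E_T$ in \eqref{eq:general} is at most $9D\sqrt{\ln(1+k)}$.

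\section{Conclusion}
The regret bounds for the optimistic exponentiated update follow from scalar calculus, the spectral theorem and the Cauchy--Schwarz inequality. The proof of strong convexity uses only that $\phi$ is even, vanishes at $0$, and has a continuous second derivative between $1/(|a|+\beta)$ and $1/\beta$. After a constant shift, it therefore applies to the hypentropy, whose second derivative is $(a^2+\beta^2)^{-1/2}$, and doubles the nuclear-norm modulus of \citet{ghai} as well.

\appendix
\section{Missing Proofs of Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:scalar}}
\begin{proof}
Let $\tau$ have density $2(1-s)$ on $[0,1]$, so that $\mathbb{E}\tau=\frac13$. Taylor's formula with integral remainder reads
\[
\cB_\phi(a,b)=\frac{(a-b)^2}{2}\,\mathbb{E}\,\frac{1}{\beta+|\tau a+(1-\tau)b|}.
\]
The random denominator is at least $\beta$ and has mean at most $w(a,b)$. Together with Jensen's inequality, this gives \eqref{eq:scalar}. By the mean value theorem, $\cB_\phi(a,b)=(\phi'(\xi)-\phi'(b))(a-b)$ for some $\xi$ between $a$ and $b$, which gives \eqref{eq:scalar2}.
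\end{proof}

\subsection{Proof of Theorem~\ref{thm:geometry}}
\begin{proof}
By the singular value decomposition, the symmetric matrix
\[
S(x)=\begin{bmatrix}0&x\\x^\top&0\end{bmatrix}
\]
has eigenvalues $\pm\sigma_1(x),\dots,\pm\sigma_k(x)$ and $|m-n|$ further zeros. Also, $\inner{S(g)}{S(x)}=2\inner{g}{x}$. For any $x,y\in\R^{m,n}$, choose orthonormal eigenbases and write
\[
S(x)=\sum_ia_iu_iu_i^\top,\qquad S(y)=\sum_jb_jv_jv_j^\top,\qquad p_{ij}=u_i^\top v_j.
\]
Every row and column of $(p_{ij}^2)$ sums to $1$. The matrices $u_iv_j^\top$ form an orthonormal basis of $\R^{m+n,m+n}$, in which $S(x-y)$ has coordinates
\begin{equation}\label{eq:coord}
u_i^\top S(x-y)v_j=(a_i-b_j)p_{ij}.
\end{equation}

\emph{Differentiability.} Define $G\in\R^{m,n}$ by requiring $2\inner{G}{z}=\sum_j\phi'(b_j)\,v_j^\top S(z)v_j$ for all $z$. It does not depend on $x$. We have $\sum_i\phi(a_i)=2\Phi(x)$, $\sum_j\phi(b_j)=2\Phi(y)$ and $\sum_ip_{ij}^2(a_i-b_j)=v_j^\top S(x-y)v_j$. Consequently,
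\begin{equation}\label{eq:expand}
\Phi(x)-\Phi(y)-\inner{G}{x-y}=\frac12\sum_{i,j}p_{ij}^2\,\cB_\phi(a_i,b_j).
\end{equation}
By \eqref{eq:scalar} and \eqref{eq:coord}, the right-hand side lies between $0$ and $\norm{x-y}_2^2/(2\beta)$. Hence $\Phi$ is differentiable at $y$ with gradient $G$, and both sides of \eqref{eq:expand} equal $\cB(x,y)$. As $\cB\ge0$ everywhere, $\Phi$ is convex.

\emph{Upper bound.} From now on let $\norm{x}_1,\norm{y}_1\le D$. Then $|a_i|,|b_j|\le D$, and both $\sum_i|a_i|$ and $\sum_j|b_j|$ are at most $2D$. Substituting \eqref{eq:scalar2} into \eqref{eq:expand} gives $\cB(x,y)\le4D\ln(1+D/\beta)$.

\emph{Lower bound.} Choose $g$ with $\norm{g}_\infty\le1$ and $\inner{g}{x-y}=\norm{x-y}_1$, and let $q_{ij}=u_i^\top S(g)v_j$. Since $\norm{S(g)}_\infty\le1$, every row and column of $(q_{ij}^2)$ sums to at most $1$. The sum of all its entries is $2\norm{g}_2^2\le2k$. With $w_{ij}=w(a_i,b_j)$, it follows that
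\[
\sum_{i,j}q_{ij}^2w_{ij}\le2k\beta+\frac13\sum_i|a_i|+\frac23\sum_j|b_j|\le2(D+k\beta).
\]
Using \eqref{eq:coord}, then Cauchy--Schwarz, and finally \eqref{eq:scalar} and \eqref{eq:expand}, we obtain
\begin{align*}
4\norm{x-y}_1^2&=\Big(\sum_{i,j}q_{ij}\,p_{ij}(a_i-b_j)\Big)^2\\
&\le\Big(\sum_{i,j}q_{ij}^2w_{ij}\Big)\Big(\sum_{i,j}p_{ij}^2\frac{(a_i-b_j)^2}{w_{ij}}\Big)
\le2(D+k\beta)\cdot4\cB(x,y).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorems~\ref{thm:vector} and~\ref{thm:matrix}}
For $x\in\cK$, define the linearised regret and the stability term by
\begin{align*}
R_t(x)&=\sum_{s=1}^t\big(\inner{g_s}{x_s-x}+r_s(x_s)-r_s(x)\big),\\
\delta_t(x)&=\inner{e_t}{x_t-x}-\alpha_t\cB(x,x_t).
\end{align*}
The subgradient inequality gives $\mathcal{R}_{1:T}\le\sup_{x\in\cK}R_T(x)$.

\begin{proposition}\label{prop:regret}
Suppose that $\Phi$ is differentiable and $0\le\cB\le M$ on $\cK\times\cK$. Then both updates satisfy, for every $x\in\cK$,
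\[
R_T(x)\le\rho+\alpha_TM+\sum_{t=1}^{T-1}\delta_t(x_{t+1})+\delta_T(x).
\]
\end{proposition}

\begin{proof}
The weights $\alpha_t$ are non-decreasing, and $\alpha_1=0$ gives $R_1(x)\le\rho+\delta_1(x)$. For $t\ge2$, in either algorithm $x_t$ minimises over $\cK$ a function $F+\alpha_t\cB(\cdot,y)$ with $F$ convex. Compare its values at $x_t$ and $x_t+\varepsilon(x-x_t)$, use the convexity of $F$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives
\begin{equation}\label{eq:three}
\begin{split}
F(x_t)-F(x)&\le\alpha_t\inner{\nabla\Phi(x_t)-\nabla\Phi(y)}{x-x_t}\\
&=\alpha_t\big(\cB(x,y)-\cB(x_t,y)-\cB(x,x_t)\big).
\end{split}
\end{equation}

For \textbf{AO-OMD}, $F=\inner{e_{t-1}+h_t}{\cdot}+r_t$ and $y=x_{t-1}$. Put $P_t=R_t(x)-\delta_t(x)$. Expanding the definitions and applying \eqref{eq:three},
\begin{align*}
&P_t-P_{t-1}-\delta_{t-1}(x_t)\\
&\quad=F(x_t)-F(x)+\alpha_t\cB(x,x_t)-\alpha_{t-1}\big(\cB(x,y)-\cB(x_t,y)\big)\\
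&\quad\le(\alpha_t-\alpha_{t-1})\big(\cB(x,y)-\cB(x_t,y)\big)\le(\alpha_t-\alpha_{t-1})M.
\end{align*}
Summing over $t=2,\dots,T$ and using $P_1\le\rho$ proves the claim.

For \textbf{AO-FTRL}, $F=\inner{g_{1:t-1}+h_t}{\cdot}+r_{1:t}$ and $y=x_1$. Here
\[
R_t(x)-R_{t-1}(x_t)=F(x_t)-F(x)+\inner{e_t}{x_t-x}.
\]
Put $Q_t(x)=R_t(x)-\alpha_t\cB(x,x_1)$. Then \eqref{eq:three} and $\alpha_t\ge\alpha_{t-1}$ give
\[
Q_t(x)\le Q_{t-1}(x_t)+\delta_t(x)\qquad\text{for all }x\in\cK.
\]
Iterating down to $Q_1=R_1\le\rho+\delta_1$ and using $\cB(x,x_1)\le M$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Let $C=D+k\beta$. Fix $x\in\cK$ and put $\lambda=\norm{x-x_t}_1\le2D$. By Theorem~\ref{thm:geometry}, $\delta_t(x)\le\lambda\norm{e_t}_\infty-\alpha_t\lambda^2/(2C)$. Dropping the quadratic term, or completing the square, yields
\[
\delta_t(x)\le2D\norm{e_t}_\infty,\qquad2\alpha_t\delta_t(x)\le C\norm{e_t}_\infty^2.
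\]
Both inequalities remain valid when $\alpha_t=0$. If $\delta_t(x)>0$, then $E_t>0$ and
\[
(E_t+E_{t-1})\,\delta_t(x)\le(\norm{e_t}_\infty+2E_{t-1})\,\delta_t(x)\le(2D+C/\eta)\norm{e_t}_\infty^2.
\]
Since $\norm{e_t}_\infty^2=E_t^2-E_{t-1}^2$, we conclude that
\[
\delta_t(x)\le(2D+C/\eta)(E_t-E_{t-1}),
\]
which is also true if $\delta_t(x)\le0$. The stability terms in Proposition~\ref{prop:regret} therefore sum to at most $(2D+C/\eta)E_T$. Taking $M=4D\ln(1+D/\beta)$ from Theorem~\ref{thm:geometry} and using $\alpha_T\le\eta E_T$ gives \eqref{eq:general}. For $\beta=1/k$ we have $C=D+1$ and $\ln(1+kD)\le L$, so $\eta=1/\sqrt L$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vector}]
Identify vectors with diagonal $d\times d$ matrices. This preserves the norms, the inner product and $\Phi$, and hence $\cB$ and both updates. Theorem~\ref{thm:matrix} with $k=d$ gives \eqref{eq:main}. If $D\ge1$, then $L\ge\ln2$ and $c\le(6+2/\sqrt{\ln2})D\sqrt L\le9D\sqrt L$.
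\end{proof}

\section{Examples on the Constants}\label{app:examples}
Neither example is used in the proofs above.

\emph{The modulus is optimal.} Let $y\in\R^{m,n}$ be diagonal with all $k$ diagonal entries equal to $D/k$, and let $x=(1-\varepsilon)y$. As $\varepsilon\downarrow0$,
\[
\cB(x,y)\sim\frac k2\,\phi''(D/k)\Big(\frac{\varepsilon D}{k}\Big)^2=\frac{\norm{x-y}_1^2}{2(D+k\beta)}.
\]

\emph{Small radii.} Run \textbf{AO-OMD} with the parameters of Theorem~\ref{thm:vector} on $\cK=[-D,D]\times\{0\}^{d-1}$, identified with an interval. Take $x_1=0$, $h_t=0$, $r_t=0$ and $l_t(x)=(-1)^tx$. The update subtracts $(-1)^t\sqrt{L/t}$ from $\phi'(x_t)$ and clips the result to $\phi'([-D,D])$, an interval of length at most $2dD$. For fixed $T$ and $d$ and sufficiently small $D$, we have $\sqrt{L/T}>2dD$. Then $x_t=(-1)^tD$ for $2\le t\le T$, and the regret against $0$ is $(T-1)D$. Since $L\le\ln(2d)$ for $D\le1$ and $T$ is arbitrary, no bound $\mathcal{O}(D\sqrt{LT})$ holds uniformly as $D\to0$ with this tuning.

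\end{document}
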